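# Threshold Group Testing with Many Inhibitors: Sharp Asymptotics for Large Inhibitor Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In threshold group testing on the $k$-inhibitor model, $n$ items include between $u$ and $d$ positives and at most $h$ inhibitors. A test is forced to be positive only if it holds at least $u$ positives and fewer than $k$ inhibitors. We study the worst-case number of tests needed to find a $g$-approximate set of positives when up to $e$ outcomes are wrong. Let the thresholds and $e$ be fixed, with $u\ge2$, and let $\sqrt n\ll h\le n$ and $d=o(h)$. For every $k$, this number has order $\min\{h^{u+1},n^u\}$. If $k\ge100u^2/\ln u$, it equals
$$(1+o(1))\min\left\{(h/k)^{u+1},\ (e+1)\binom nu\Big/\binom{u+k-1}{u}\right\}.$$
Two stages attain this value, and no sequential algorithm does better. The condition on $k$ is best possible up to a constant factor: for large $u$ and $k\le u^2/(100\ln u)$, the formula fails where its two terms meet.

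**Key words:** cover-free family, group testing, inhibitor, lower bound, pooling design, threshold group testing.

## 1. INTRODUCTION

Group testing goes back to the proposal of Dorfman (1943) to screen blood samples in pools. A population contains a few positive items, a test reveals whether a chosen pool contains one, and the aim is to find them with few tests. An algorithm is nonadaptive if all pools are chosen in advance, multistage if they are chosen in rounds, and sequential if each pool may depend on all earlier outcomes.

In the threshold model of Damaschke (2006), a pool is positive if it has at least $u$ positives, negative if it has at most $l$, and arbitrary otherwise. With the gap $g=u-l-1$, one asks for a *$g$-approximate set*, that is, a set $S$ with $|S\setminus D|\le g$ and $|D\setminus S|\le g$, where $D$ is the set of positives. Nonadaptive designs were given by Chen and Fu (2009) and improved by Cheraghchi (2013).

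Inhibitors, introduced by Farach et al. (1997), are items that suppress a positive response. In the $k$-inhibitor model of De Bonis and Vaccaro (2003), any $k$ of them make a pool negative. He et al. (2012) combined the two models: a pool with at least $k$ inhibitors is negative, and every other pool follows the threshold rule. For $n$ items, at most $d$ positives, and at most $h$ inhibitors, Chang et al. (2013) found a $g$-approximate set nonadaptively in $O((d+h)^{u+1}\log(n/(d+h)))$ tests, using strongly disjunct matrices. Their bound does not show how the cost depends on $k$, and it comes with no lower bound.

Disjunct matrices, or cover-free families, correspond to $k=1$. When $n$ is polynomial in $h$, concatenated codes give $O(h^{u+1})$ rows (Kautz and Singleton, 1964; D'yachkov et al., 2002). Lower bounds are due to Stinson et al. (2000) and, for $h>\sqrt n$, to Abdi and Bshouty (2016), who come within logarithmic factors of $\min\{h^{u+1},n^u\}$. For $u=k=1$, the point at which individual testing stops being optimal was conjectured by Erdős et al. (1985) and settled only recently (Huang and Liu, 2026; Hu and Zhang, 2026).

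In this article, we determine the leading constant when $u\ge2$, inhibitors are numerous, and $k$ is large enough. Let $T_1$, $T_2$, and $T_\infty$ be the least worst-case numbers of tests with which deterministic nonadaptive, two-stage, and sequential algorithms find a $g$-approximate set despite $e$ errors. Put
$$A=\Big(\frac hk\Big)^{u+1},\qquad B=(e+1)\frac{\binom nu}{\binom{u+k-1}{u}},\qquad \Gamma=\prod_{i=1}^u\Big(1+\frac ik\Big).$$
We work in the range
$$h\le n,\qquad h/\sqrt n\to\infty,\qquad d=o(h),\tag{1}$$
where we prove the following.

- For every $k$, all three numbers are $\Theta(\min\{h^{u+1},n^u\})$ (Theorem 9).
- If $k\ge100u^2/\ln u$, then $T_2\sim T_\infty\sim\min\{A,B\}$, and also $T_1\sim A$ when $A\le B$ (Theorem 11).
- If $u$ is large, $k\le u^2/(100\ln u)$, and $A\sim B$, then $T_1\le A/u$ for large $n$ (Theorem 13).

Thus the formula $\min\{A,B\}$ becomes valid throughout (1) when $k$ reaches order $u^2/\ln u$.

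Section 2 reduces the problem to properties of pooling designs, and Section 3 gives the algorithms. We prove a lower bound for all $k$ in Section 4 and the sharp lower bound in Section 5. Section 6 constructs better designs for small $k$.

**Notation:** The sets of items, positives, and inhibitors are $\mathcal N$, $D$, and $I$, where $|\mathcal N|=n$, $u\le|D|\le d$, $|I|\le h$, and $D\cap I=\emptyset$. The integers $u\ge2$, $0\le l<u$, $k\ge1$, and $e\ge0$ are fixed, and $n\to\infty$. Lists of sets may contain repetitions. We write $a_+=\max\{a,0\}$ and $x(P)=\sum_{i\in P}x_i$.

## 2. PRELIMINARIES

We use one sufficient and one necessary property of a design.

**Definition 1.** Let $X$ be a $u$-set of items. A list of pools *protects* $X$ if, for all sets $Y,Z$ disjoint from $X$ with $|Y|\le d$ and $|Z|\le h$, at least $2e+1$ pools contain $X$, miss $Y$, and have fewer than $k$ items of $Z$. It *exposes* $X$ if, for every such $Z$, at least $e+1$ pools contain $X$ and have fewer than $k$ items of $Z$.

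The next lemma uses the decoder of Chang et al. (2013, Algorithm 3).

**Lemma 2.** *The outcomes of pools that protect every $u$-subset of $D$ determine a $g$-approximate set.*

**Proof.** Output a smallest set $S$ such that at most $e$ pools with positive outcome have at most $l$ items of $S$. Since $D$ qualifies, $|S|\le|D|$.

Suppose that $|D\setminus S|>g$. Choose a $u$-set $X\subseteq D$ with $|X\cap S|\le l$, and take $Y=S\setminus X$ and $Z=I$. The resulting $2e+1$ pools have at most $l$ items of $S$, and at least $e+1$ of them are reported positive, a contradiction. Hence $|D\setminus S|\le g$, and $|S|\le|D|$ gives $|S\setminus D|\le g$. ∎

For necessity we answer every test negatively, an idea used for inhibitors by De Bonis and Vaccaro (1998).

**Lemma 3.** *On a population of $n-2u$ items, some list of at most $T_\infty$ pools exposes every $u$-set.*

**Proof.** Give an optimal algorithm negative answers until it stops or the answers fit no instance. Before the last test the answers fitted some instance, so at most $T_\infty$ pools were used.

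Suppose that these pools do not expose $X$, as witnessed by $Z$. Then the answers fit $(D,I)=(X,Z)$ with at most $e$ errors. So the algorithm has stopped, and its output $S$ is $g$-approximate for $X$. As $g<u$, the set $S$ meets $X$ and $|S|<2u$. Thus $S$ meets every unexposed set. Delete $2u$ items from the population and the pools, including all of $S$ if an unexposed set exists. ∎

Let $\mathcal H$ be a list of sets, each of size at least $k$. A *$k$-cover* of $\mathcal H$ is a set having at least $k$ points in every member. Let $\tau_k(\mathcal H)$ be the least size of a $k$-cover.

**Lemma 4.** *Let $w\ge0$ be a function such that $\sum_{P\in\mathcal H}w(|P|)\ge1$ for every such list $\mathcal H$ on $n-u$ points with $\tau_k(\mathcal H)>h$. Suppose that $\binom{s+u}{u}w(s)\le W$ for all $s\ge k$. If $t$ pools expose every $u$-subset of $n$ items, then $t\ge\min\{B,\binom nu/W\}$.*

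**Proof.** Call a pool small if it has fewer than $u+k$ items, and large otherwise. Let a small pool give weight $1/(e+1)$ to each of its $u$-subsets, and let a large pool $Q$ give weight $w(|Q|-u)$ to each.

For a $u$-set $X$, let $\mathcal H_X$ list the sets $Q\setminus X$ for the large pools $Q\supseteq X$. If $\tau_k(\mathcal H_X)>h$, then $X$ receives weight at least 1 from large pools. Otherwise, taking $Z$ to be a minimum $k$-cover shows that $X$ lies in at least $e+1$ small pools. So the total weight is at least $\binom nu$, while each pool gives out at most $\max\{\binom nu/B,\,W\}$. ∎

## 3. NONADAPTIVE AND TWO-STAGE ALGORITHMS

If the pools through $X$ are otherwise disjoint, then $h$ inhibitors suppress at most $h/k$ of them. The polynomial orthogonal arrays of Bush (1952) have this property for most $X$. We treat the remaining sets with a small part of a Kautz–Singleton design.

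**Lemma 5.** *In the range (1), $T_1\le(1+o(1))A$.*

**Proof.** Let $q$ be the least prime with $q\ge h/k+d+2e+1$. By the prime number theorem, $q\sim h/k$. Put $s=\lceil n/q\rceil=o(h)$, so that $s<q$ for large $n$. Label the items by distinct integer pairs $(a,b)$ with $0\le a<q$ and $0\le b<s$.

For each polynomial $f$ of degree at most $u$ over $\mathbb F_q$, pool the items with $f(a)=b$. This takes $q^{u+1}\sim A$ tests. If the items of a $u$-set $X$ have distinct first coordinates, then $q$ of these pools contain $X$, and any other item lies in at most one of those $q$. The sets $Y$ and $Z$ spoil at most $d+h/k$ of them, so $X$ is protected.

Next let $p\ge q$ be the least prime with $p\ge u(d+h)+2e+1$. For $z\in\mathbb F_p$, the *symbol* of $(a,b)$ at $z$ is $az+b$. Two items have the same symbol for at most one $z$. For each $z$ and each $(\sigma_1,\dots,\sigma_u)\in\mathbb F_p^u$ with $\sigma_2-\sigma_1\in\{1,\dots,s\}$, pool the items whose symbol at $z$ is among the $\sigma_i$. This takes $sp^u=o(h^{u+1})$ tests.

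If two items of $X$ have the same first coordinate, then for every $z$ the symbols of $X$, suitably ordered, form such a tuple. Any other item lies in at most $u$ of these $p$ pools, so at least $2e+1$ of them miss $Y\cup Z$. Every $u$-set is therefore protected, and Lemma 2 applies. ∎

A pool of $u+k-1$ items that contains $u$ positives cannot be inhibited. By the theorem of Rödl (1985), there is a family of $(1+o(1))\binom nu/\binom{u+k-1}{u}$ sets of size $u+k-1$ such that every $u$-set lies in one of them.

**Algorithm 1: COVER-AND-REFINE**

1. In the first stage, test each member of this family $e+1$ times. Mark it if some outcome is positive.
2. In the second stage, test each $u$-subset of each marked member $2e+1$ times.
3. Decode the second stage by Lemma 2.

**Lemma 6.** *If $d=o(n)$, Algorithm 1 finds a $g$-approximate set in $(1+o(1))B$ tests.*

**Proof.** Every $u$-subset of $D$ lies in a marked member, so the second stage protects it.

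There are $(1+o(1))\binom nu$ incidences between members and their $u$-subsets. At least $\binom{n-d}{u}\sim\binom nu$ of them involve a $u$-set that misses $D$. Hence $o(n^u)$ members meet $D$. At most $e$ other members are marked, so the second stage takes $o(n^u)$ tests. ∎

## 4. A LOWER BOUND FOR EVERY INHIBITOR THRESHOLD

Like Abdi and Bshouty (2016), who build on Alon and Asodi (2005), we choose some inhibitors at random and aim the others at the surviving pools. A weighted average over the number of random choices avoids any logarithmic loss.

**Lemma 7.** *If $t$ pools expose every $u$-subset of $n$ items, then*
$$t\ge\min\left\{B,\ \binom{h+u+1}{u+1}\Big/\binom{k+u}{u+1}\right\}.$$

**Proof.** Let $\mathcal H$ be a list on $N=n-u$ points with $\tau_k(\mathcal H)>h$. In particular $h<N$. Order the points uniformly at random, and let $\pi_j(P)$ be the position of the $j$th point of $P$.

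For $0\le s\le h$, the first $s$ points can be completed to a $k$-cover by adding at most one point for each pair $(P,j)$ with $j\le k$ and $\pi_j(P)>s$. So there are at least $h+1-s$ such pairs. Multiplying by $\binom{s+u-1}{u-1}$ and summing over $s$ gives
$$\binom{h+u+1}{u+1}\le\sum_{P\in\mathcal H}\sum_{j=1}^k\binom{\pi_j(P)+u-1}{u}.$$
If $|P|=m$, then $\Pr[\pi_j(P)=s]=\binom{s-1}{j-1}\binom{N-s}{m-j}/\binom Nm$. By Vandermonde's identity,
$$\mathbb E\binom{\pi_j(P)+u-1}{u}=\frac{\binom{j+u-1}{u}}{\binom Nm}\sum_s\binom{s+u-1}{j+u-1}\binom{N-s}{m-j}=\binom{j+u-1}{u}\frac{\binom nu}{\binom{m+u}{u}}.$$
Since $\sum_{j\le k}\binom{j+u-1}{u}=\binom{k+u}{u+1}$, Lemma 4 applies with
$$W=\binom nu\binom{k+u}{u+1}\Big/\binom{h+u+1}{u+1},\qquad w(m)=W\Big/\binom{m+u}{u}.\qquad∎$$

**Remark 8.** A matrix is $(h,u;z]$-disjunct if, for any $u$ columns and any $h$ others, at least $z$ rows meet all of the former and none of the latter. Taking $k=1$ and $e=z-1$, we see that such a matrix with $n\ge h+u$ columns has at least $\min\{z\binom nu,\binom{h+u+1}{u+1}\}$ rows. This removes the logarithmic losses in Abdi and Bshouty (2016). The proof also works for $u=z=1$, where it gives Bassalygo's bound (see D'yachkov and Rykov, 1983).

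**Theorem 9.** *In the range (1), for every fixed $k$,*
$$(1-o(1))\min\{A/\Gamma,B\}\le T_\infty\le T_2\le(1+o(1))\min\{A,B\}.$$
*Moreover, $T_1$, $T_2$, and $T_\infty$ are all $\Theta(\min\{h^{u+1},n^u\})$.*

**Proof.** The ratio in Lemma 7 is at least $h^{u+1}/(k(k+1)\cdots(k+u))=A/\Gamma$. Replacing $n$ by $n-2u$ changes $B$ by a factor $1-o(1)$, so Lemma 3 gives the lower bound. Lemmas 5 and 6 give the upper bound. For $T_1$, use Lemma 5 or test every $u$-set $2e+1$ times. ∎

## 5. THE SHARP LOWER BOUND

To remove the factor $\Gamma$, we need a covering inequality that loses nothing on pairwise disjoint sets. We obtain it by rounding a fractional cover. Rounding causes a loss only where sets overlap, and extra weight on the overlaps saves enough to pay for it.

The rounding keeps some sums exact while controlling the deviations of the others. This principle, and the use of correction terms $x_i(1-x_i)$, come from Bansal (2019). We give a direct proof of the form needed here. The final rounding step is the pipage method of Ageev and Sviridenko (2004).

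**Lemma 10.** *Let $k\ge100u^2/\ln u$, $K=k/(u+1)$, and $0<\xi\le u/(u+1)$. If $\mathcal H$ is a list of subsets of $V$, each of size at least $k$, then*
$$\tau_k(\mathcal H)\le\xi|V|+K\sum_{P\in\mathcal H}\exp\big(u-\xi|P|/K\big).$$

**Proof.** Put $\lambda=\ln u$ and $v^*=3+\lambda/8$. The hypothesis gives $K\ge64u/\lambda$, and hence
$$K^2\ge560(u+1),\qquad v^*\ge2+\frac{8u}{K},\qquad K\exp(-v^*)\ge2+\frac{64(u+v^*)}{K}.\tag{2}$$
The first inequality uses $\lambda^2\le u$, and the second is immediate. In the third, the right side is at most $4+\lambda$, while the left side is at least
$$\frac{3\exp(7\lambda/8)}{\lambda}\ge\frac3\lambda+\frac{21}8+\lambda+\frac{\lambda^2}3\ge4+\lambda.$$

Write $v_P=\xi|P|/K-u$, so that $k-\xi|P|=K(1-v_P)$. Divide $\mathcal H$ into $\mathcal H_1$, $\mathcal H_2$, and $\mathcal H_3$ according as $v_P\le1/2$, $1/2<v_P\le v^*$, or $v_P>v^*$. Let $M_0$ be the set of points in at least two members of $\mathcal H_1$. Let $M$ be the union of $M_0$ and all members of $\mathcal H_2$.

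Put $\eta=1/(4u+4)$. Define $x^0\in[0,1]^V$ to be $(1+\eta)\xi$ on $M_0$ and $\xi$ elsewhere. Then
$$x^0(P)\le k-K/2+\eta k=k-K/4\qquad(P\in\mathcal H_1).\tag{3}$$

**Step 1: A cost function.** Let $c=1-\exp(-4/K)$. For $x\in[0,1]^V$, define
$$\Phi_P(x)=\frac K2\exp(2u+1)\prod_{i\in P}\sqrt{1-cx_i},$$
$$F(x)=x(V)+\sum_{P\in\mathcal H_1\cup\mathcal H_2}(k-x(P))_++\sum_{P\in\mathcal H_3}\Phi_P(x).$$
If $x$ is a 0-1 vector, the inequality $\exp(a-1)\ge a_+$ gives
$$\Phi_P(x)=\frac K2\exp\Big(\frac{2(k-x(P))}{K}-1\Big)\ge(k-x(P))_+.$$
Adding to the support of $x$ the points that each set still lacks shows that $\tau_k(\mathcal H)\le F(x)$ for every 0-1 vector $x$.

**Step 2: Rounding on $M$.** Define
$$G(x)=\frac{32}{K^2}\sum_{P\in\mathcal H_1}\Big[(x(P)-x^0(P))^2+2\sum_{i\in P\cap M}x_i(1-x_i)\Big].$$
Fix $\varepsilon>0$. Let $x^1$ minimize $F(x)+G(x)+\varepsilon\sum_{i\in M}x_i(1-x_i)$ among the vectors in $[0,1]^V$ that agree with $x^0$ outside $M$. Put
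$$J=\{i\in M:0<x^1_i<1\},\qquad\mathcal T=\{P\in\mathcal H_1\cup\mathcal H_2:x^1(P)=k\}.$$
We claim that $|J|\le2|\mathcal T|$.

Omit from the minimized function the terms $(k-x(P))_+$ with $P\in\mathcal T$. The other terms of this form are affine near $x^1$. In the coordinates $J$, each $\Phi_P$ and each bracket in $G$ has a Hessian that is a positive multiple of
$$aa^{\mathsf T}-2\operatorname{diag}(a_i^2).$$
Here $a_i=0$ outside $P$. On $P$, we have $a_i=c/(2(1-cx^1_i))$ for $\Phi_P$ and $a_i=1$ for the bracket. The $\varepsilon$-term contributes $-2\varepsilon$ times the identity.

The whole Hessian is therefore $H^+-H^-$, where $H^+$ is positive semidefinite, $H^-$ is diagonal with positive diagonal entries, and $H^+_{ii}\le H^-_{ii}/2$. The positive semidefinite matrix $(H^-)^{-1/2}H^+(H^-)^{-1/2}$ has trace at most $|J|/2$, so at least $|J|/2$ of its eigenvalues are below 1. Thus the Hessian is negative definite on a subspace of dimension at least $|J|/2$.

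If $|J|>2|\mathcal T|$, this subspace contains a vector $z\ne0$ with $z(P)=0$ for all $P\in\mathcal T$. Small moves from $x^1$ along $\pm z$ are feasible and leave the omitted terms zero. The second derivative in this direction is negative, contrary to minimality. This proves the claim.

By (3), each member of $\mathcal T\cap\mathcal H_1$ contributes at least 2 to $G(x^1)$. Hence $|J|\le G(x^1)+2|\mathcal H_2|$. Obtain $x^2$ by raising the coordinates in $J$ to 1. All terms of $F$ except $x(V)$ are nonincreasing in each coordinate, so
$$F(x^2)\le F(x^1)+|J|\le F(x^0)+G(x^0)+2|\mathcal H_2|+\varepsilon|V|.\tag{4}$$

**Step 3: Rounding outside $M$.** Each remaining fractional coordinate belongs to at most one member of $\mathcal H_1\cup\mathcal H_2$.

Suppose that two of them, $i$ and $j$, belong to the same member. Vary them with $x_i+x_j$ fixed. Only the terms $\Phi_P$ change, and these are concave along the segment, because the square root and the geometric mean are concave. At one endpoint, $F$ is no larger and there are fewer fractional coordinates.

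If there is no such pair, take any fractional coordinate $i$. A member of $\mathcal H_1\cup\mathcal H_2$ containing $i$ has all its other coordinates integral, so its term is affine in $x_i\in[0,1]$. Hence $F$ is concave in $x_i$, and we may set $x_i$ to 0 or 1 without increasing $F$.

Repeating these moves yields a 0-1 vector. By Step 1, $\tau_k(\mathcal H)\le F(x^2)$.

**Step 4: The initial cost.** Put $\sigma=\xi\sum_{P\in\mathcal H_1}|P\cap M_0|$, so that $\sigma\ge2\xi|M_0|$. The extra weight on $M_0$ adds at most $\eta\sigma/2$ to $x(V)$. By (3), it reduces the terms of $\mathcal H_1$ by $\eta\sigma$ in total. Thus
$$F(x^0)\le\xi|V|-\frac{\eta\sigma}2+K\sum_{P\in\mathcal H_1\cup\mathcal H_2}(1-v_P)_++\sum_{P\in\mathcal H_3}\Phi_P(x^0).$$
A point of $M\setminus M_0$ lies in some member of $\mathcal H_2$ and in at most one member of $\mathcal H_1$. Therefore
$$G(x^0)\le\frac{64}{K^2}\big[(1+\eta)\sigma+\xi|M\setminus M_0|\big]\le\frac{70\sigma}{K^2}+\frac{64(u+v^*)}{K}|\mathcal H_2|.$$
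By (2), $G(x^0)+2|\mathcal H_2|\le\eta\sigma/2+K\exp(-v^*)|\mathcal H_2|$. The terms in $\sigma$ now cancel in (4). It remains to check that each $P$ contributes at most $K\exp(-v_P)$.

For $P\in\mathcal H_1$, this follows from $1-v\le\exp(-v)$.

For $P\in\mathcal H_2$, we need $(1-v)_++\exp(-v^*)\le\exp(-v)$. This is clear for $1\le v\le v^*$. For $1/2<v<1$, it follows from $\exp(-v)-(1-v)>0.1>\exp(-3)$.

For $P\in\mathcal H_3$, use $x^0(P)\ge K(u+v_P)$ and $c\ge4/K-8/K^2$ to get
$$\Phi_P(x^0)\le\frac K2\exp\Big(1-2v_P+\frac{4(u+v_P)}K\Big)\le K\exp(-v_P).$$
The last step holds because $K\ge8$ and $1+4u/K\le v_P/2$ by (2). Letting $\varepsilon\to0$ completes the proof. ∎

**Theorem 11.** *Let $u\ge2$ and $k\ge100u^2/\ln u$. In the range (1),*
$$T_2\sim T_\infty\sim\min\left\{\Big(\frac hk\Big)^{u+1},\ (e+1)\binom nu\Big/\binom{u+k-1}{u}\right\}.$$
*If also $A\le B$, then $T_1\sim(h/k)^{u+1}$.*

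**Proof.** The upper bounds are Lemmas 5 and 6. For the lower bound, let $\mathcal H$ be a list on $N=n-u$ points with $\tau_k(\mathcal H)>h$, so that $h<N$.

Cover each member of size at most $h^{1/(2u)}$ separately with $k$ points. Apply Lemma 10 to the others with $\xi=uh/((u+1)N)$. Writing $\theta=h|P|/(kN)$, we have
$$\exp(u-\xi|P|/K)=\exp(u(1-\theta))\le\theta^{-u}.$$
Subtracting $\xi N$ from the resulting bound on $\tau_k(\mathcal H)$ and dividing by $h/(u+1)$ gives $\sum_Pw(|P|)>1$, where
$$w(s)=\begin{cases}(u+1)k/h&\text{if }s\le h^{1/(2u)},\\ (N/s)^u/A&\text{otherwise.}\end{cases}$$
The product $\binom{s+u}{u}w(s)$ is $O(h^{-1/2})$ in the first case, and so is eventually below the constant $\binom nu/B$. In the second case it is $(1+o(1))\binom nu/A$, uniformly in $s$.

By Lemma 4, exposing every $u$-set takes at least $(1-o(1))\min\{A,B\}$ pools. Apply this to the $n-2u$ items of Lemma 3. ∎

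## 6. BETTER DESIGNS FOR SMALL INHIBITOR THRESHOLDS

When $k$ is small, overlapping pools can outperform disjoint ones. Our designs are concatenations. An outer algebraic design spreads the inhibitors over blocks, and an inner random design avoids those that remain in a block.

In this section, assume (1) and $k\le u^2$. Choose a prime $m$ with $4u^2\le m\le8u^2$, and a power $q$ of $m$ with $mh\le q<m^2h$. A *block* is a set of items divided into $m^4$ numbered cells, some possibly empty. A list of blocks *$\kappa$-serves* a $u$-set $X$ if it includes $q$ blocks containing $X$ such that every item outside $X$

- lies in at most $\kappa m^3$ of these blocks, and
- shares a cell with an item of $X$ in at most $\kappa$ of them.

**Lemma 12.** *There is an absolute constant $c_0$ such that the following holds for $1\le\kappa\le u$ and large $n$. Given $L$ blocks, all the sets that they $\kappa$-serve can be protected by at most*
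$$c_0u^{15}L\,\frac{(\kappa m^3h/q)^u}{k^{u+1}\Gamma}\quad\text{pools.}$$

**Proof.** Put $\beta=\kappa m^3h/q$ and $b=\lfloor(1+1/u)\beta\rfloor$. Then $m<\beta\le um^2$, $b\ge k$, and $b+u\le(1+2/u)\beta\le128u^5$.

A *requirement* consists of a nonempty set $U$ of at most $u$ cell numbers and a sequence of $b$ cell numbers outside $U$, with repetitions allowed. A set $R$ of cell numbers meets the requirement if it contains $U$ and fewer than $k$ terms of the sequence. There are at most $m^{4(b+u)}$ requirements.

Choose $p$ uniformly in $[0,1]$, and put each cell number in $R$ independently with probability $p$. Condition on $p$, and let $S$ count the terms of the sequence that lie in $R$. For a cell occurring $r$ times, replacing $r$ times its indicator by a sum of $r$ independent copies cannot increase $\mathbb E(k-S)_+$, by convexity. Hence
$$\Pr[S<k]\ge\frac{\mathbb E(k-S)_+}{k}\ge\frac{\mathbb E(k-\mathrm{Bin}(b,p))_+}{k}\ge\frac{\Pr[\mathrm{Bin}(b,p)=k-1]}{k}.$$
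Given $p$, the event $U\subseteq R$ is independent of $S$. So $R$ meets the requirement with probability at least
$$\rho=\frac1k\binom b{k-1}\int_0^1p^{u+k-1}(1-p)^{b-k+1}\,dp=\frac{b!\,(u+k-1)!}{k!\,(b+u+1)!}\ge\frac{k^{u+1}\Gamma}{k(k+u)(b+u+1)(b+u)^u}.$$
By the union bound, some family of $\lceil5(b+u)\ln m/\rho\rceil$ sets $R$ meets all requirements. Since $(b+u)^u\le8\beta^u$, its size is at most $c_0u^{15}\beta^u/(k^{u+1}\Gamma)$. For each block and each $R$ in the family, pool the cells numbered by $R$.

Let $X$ be $\kappa$-served, and let $Y,Z$ be as in Definition 1. From the $q$ blocks for $X$, discard those that meet $Y$, those in which an item of $Z$ shares a cell with $X$, and those with more than $b$ items of $Z$. The number remaining is at least
$$q-\kappa m^3d-\kappa h-\frac{\beta q}{b+1}\ge\frac q{u+1}-uh-o(h)\ge2e+1.$$
In each remaining block, the cells of $X$ and those of the items of $Z$, padded to length $b$, form a requirement. So each such block supplies a pool as in Definition 1. ∎

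**Theorem 13.** *There is an absolute constant $u_0$ such that, for $u\ge u_0$ and in the range (1), $T_1\le A/u$ for all large $n$ in each of the following cases:*

*(a) $k\le u/8$;*

*(b) $k\le u^2/(100\ln u)$ and $A\sim B$.*

**Proof.** By Lemma 2, it suffices to protect every $u$-set. Write $\mathbb F_q=C\oplus E$ as a vector space over $\mathbb F_m$, with $|C|=m^3$. An affine function on $\mathbb F_q$ that is not a constant belonging to $C$ takes a value in $C$ at most $m^3$ times and vanishes at most once.

**Case (a).** Since $n\le q^2/m^3$ for large $n$, we can assign affine functions $f_x$ to the items so that no two differ by a constant in $C$. For each $a\in\mathbb F_q$ and each union of at most $u$ cosets of $C$, form the block of items with $f_x(a)$ in that union. Its cells correspond to the values $f_x(a)$. For large $n$ there are at most $2q(q/m^3)^u/u!$ blocks.

Given $X$, choose for each $a$ the cosets $f_x(a)+C$ with $x\in X$. Applying the observation above to the functions $f_y-f_x$ shows that these $q$ blocks $u$-serve $X$. Since $q\le64u^4h$, Lemma 12 uses at most
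$$128c_0u^{19}\frac{u^u}{u!}\cdot\frac A\Gamma$$
pools. As $\Gamma\ge u!/k^u$ and $u!\ge(u/2.72)^u$, this is at most $128c_0u^{19}(7.4/8)^uA$, which is below $A/u$ for large $u$.

**Case (b).** Give each item $x$ a uniformly random $z_x\in\mathbb F_m$ and a uniformly random affine function $f_x$, all independently. For each $a\in\mathbb F_q$ and each polynomial $\psi$ of degree less than $u$ with coefficients in $E$, form the block
$$\{x:f_x(a)-\psi(z_x)\in C\}.$$
The cell of $x$ is $(z_x,\,f_x(a)-\psi(z_x))\in\mathbb F_m\times C$. There are $q(q/m^3)^u$ blocks.

Suppose that the $z_x$ with $x\in X$ are distinct, and let $\ell_x$ be their Lagrange polynomials over $\mathbb F_m$. For $y\notin X$, put
$$\delta_y=f_y-\sum_{x\in X}\ell_x(z_y)f_x.$$
Call $X$ *good* if its $z_x$ are distinct and no $\delta_y$ is a constant in $C$. Each $\delta_y$ is a uniformly random affine function. So $X$ fails to be good with probability at most $\binom u2/m+nm^3/q^2$, which is below $1/2$ for large $n$.

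For each $a$, let $\gamma_x$ be the $E$-component of $f_x(a)$, and take $\psi=\sum_{x\in X}\gamma_x\ell_x$. The corresponding block contains $X$. It contains $y\notin X$ exactly when $\delta_y(a)\in C$, and $y$ shares a cell with an item of $X$ only if $\delta_y(a)=0$. Thus every good set is 1-served. By Lemma 12, at most $64c_0u^{19}A/\Gamma$ pools protect all good sets.

Repeat the construction with $3u^2$ independent labelings. For some choice of them, at most $2^{-3u^2}\binom nu$ sets are never good. Test each of those sets $2e+1$ times, at a cost of at most $2^{u+k-3u^2}B\le2^{-u^2}B$.

Finally, $k^*=u^2/(100\ln u)$ is at least $u$ for large $u$. Since $k\le k^*$,
$$\ln\Gamma\ge\sum_{i=1}^u\frac i{2k^*}\ge25\ln u.$$
The total number of pools is therefore at most $192c_0u^{-4}A+2^{-u^2}B$. As $A\sim B$, this is below $A/u$ when $u$ is large and $n$ is large in terms of the fixed parameters. ∎

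## 7. CONCLUSION

For $u\ge2$ and in the range (1), the nonadaptive bound of Chang et al. (2013) can be lowered to order $\min\{h^{u+1},n^u\}$ and no further, even by sequential algorithms. For $k\ge100u^2/\ln u$, Theorem 11 gives the leading constant for two or more stages, and for one stage when $A\le B$. Theorem 13 shows that the order $u^2/\ln u$ in this condition cannot be reduced. We have not optimized the constant 100.

For smaller $k$, Theorem 9 gives $T_2\sim T_\infty\sim B$ when $A\ge\Gamma B$, and otherwise determines these numbers within a factor $\Gamma$. We leave open the leading constant in that remaining case, that of $T_1$ when $A>B$, and the range $h=O(\sqrt n)$. Our results concern the number of tests for finding the positives. They do not address decoding time or the identification of the inhibitors.

## REFERENCES

Abdi, A.Z., and Bshouty, N.H. 2016. Lower bounds for cover-free families. *Electron. J. Combin.* 23(2), P2.45.

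Ageev, A.A., and Sviridenko, M.I. 2004. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 307–328.

Alon, N., and Asodi, V. 2005. Learning a hidden subgraph. *SIAM J. Discrete Math.* 18, 697–712.

Bansal, N. 2019. On a generalization of iterated and randomized rounding. *Proc. 51st ACM STOC*. arXiv:1811.01597.

Bush, K.A. 1952. Orthogonal arrays of index unity. *Ann. Math. Statist.* 23, 426–434.

Chang, H., Fu, H.-L., and Shih, C.-H. 2013. Threshold group testing on inhibitor model. *J. Comput. Biol.* 20, 464–470.

Chen, H.-B., and Fu, H.-L. 2009. Nonadaptive algorithms for threshold group testing. *Discrete Appl. Math.* 157, 1581–1585.

Cheraghchi, M. 2013. Improved constructions for non-adaptive threshold group testing. *Algorithmica* 67, 384–417.

Damaschke, P. 2006. Threshold group testing. *Lect. Notes Comput. Sci.* 4123, 707–718.

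De Bonis, A., and Vaccaro, U. 1998. Improved algorithms for group testing with inhibitors. *Inform. Process. Lett.* 67, 57–64.

De Bonis, A., and Vaccaro, U. 2003. Constructions of generalized superimposed codes with applications to group testing and conflict resolution in multiple access channels. *Theoret. Comput. Sci.* 306, 223–243.

Dorfman, R. 1943. The detection of defective members of large populations. *Ann. Math. Statist.* 14, 436–440.

D'yachkov, A.G., and Rykov, V.V. 1983. A survey of superimposed code theory. *Probl. Control Inform. Theory* 12, 229–242.

D'yachkov, A., Vilenkin, P., Macula, A., and Torney, D. 2002. Families of finite sets in which no intersection of $\ell$ sets is covered by the union of $s$ others. *J. Combin. Theory Ser. A* 99, 195–218.

Erdős, P., Frankl, P., and Füredi, Z. 1985. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.* 51, 79–89.

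Farach, M., Kannan, S., Knill, E., and Muthukrishnan, S. 1997. Group testing problems with sequences in experimental molecular biology. *Proc. Compression and Complexity of Sequences*, 357–367.

He, Y., Tian, H., Zhang, X., et al. 2012. Nonadaptive algorithms for threshold group testing with inhibitors and error-tolerance. *J. Comput. Biol.* 19, 903–910.

Hu, Y., and Zhang, L. 2026. A proof of the strong Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.24442.

Huang, X., and Liu, H. 2026. The asymptotic Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.22021.

Kautz, W.H., and Singleton, R.C. 1964. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* 10, 363–377.

Rödl, V. 1985. On a packing and covering problem. *European J. Combin.* 6, 69–78.

Stinson, D.R., Wei, R., and Zhu, L. 2000. Some new bounds for cover-free families. *J. Combin. Theory Ser. A* 90, 224–234.
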